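# An Elementary Proof of a Variance Bound for the Sparse Linear Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the lower bound of Schmutzhard, Jung, Hlawatsch, Ben-Haim, and Eldar on the variance of estimators of a sparse vector observed through a linear map in white Gaussian noise. Existing derivations rely on reproducing kernel Hilbert spaces. We prove the bound in full generality by integrating a single square. The square is found by reflecting the noiseless observation across a subspace spanned by columns of the system matrix. The same calculation gives the exact gap between the variance and the bound.**

***Index Terms*—Sparsity, parameter estimation, sparse linear model, variance bound, completion of the square.**

## I. Introduction

We are concerned with estimating a deterministic vector $\mathbf x$ that is known to lie in

$$\mathcal X_S\triangleq\{\mathbf x\in\mathbb R^N : \|\mathbf x\|_0\le S\},\qquad 1\le S<N, \tag{1}$$

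where $\|\mathbf x\|_0$ counts the nonzero entries of $\mathbf x$. The available data are

$$\mathbf y=\mathbf H\mathbf x+\mathbf n,\qquad \mathbf n\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I), \tag{2}$$

with $\mathbf H\in\mathbb R^{M\times N}$ and $\sigma^2>0$ known. The only condition on $\mathbf H$ is

$$\operatorname{spark}(\mathbf H)>S, \tag{3}$$

i.e., any $S$ of its columns are linearly independent. In particular, $M<N$ is permitted. Following [1], we call (1), (2) the *sparse linear model* (SLM), and the case $\mathbf H=\mathbf I$ the *sparse signal in noise model* (SSNM).

The Cramér–Rao bound (CRB) for the SLM is due to [2], and unbiased estimation for the SSNM was analyzed in [3]. Schmutzhard *et al.* [1] then found a variance bound for general $\mathbf H$ and general bias which, in the unbiased SSNM case, removes a discontinuity of the earlier bounds. Their derivation expresses the minimum variance as a norm in a *reproducing kernel Hilbert space* (RKHS) [4], relaxes the bias constraint, passes to a second RKHS by an isometry, and applies the CRB there. The later treatments [5], [6] obtain bounds for the SLM by projecting the mean function onto a subspace of the RKHS (see also [7] for a covariance model). This route needs the same norm formula, together with inner products of the functions spanning the subspace.

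Here, we prove the theorem of [1] from two elementary properties of the Gaussian density. The proof uses no RKHS theory, no CRB, and no inner products of likelihood ratios. Testing an estimator against likelihood ratios and their derivatives is a classical idea [8]–[10], and it also underlies our argument. Our contribution is a way of writing the test as one square, using a reflected Gaussian density, so that its terms can be integrated by inspection.

Section II fixes notation and establishes the two Gaussian properties. Section III contains the proof, and Section IV applies the result to unbiased estimation for the SSNM.

## II. Basic Concepts

### A. Mean and Variance

Let $\mathsf E_{\mathbf x}$ denote expectation under (2). A measurable estimator $\hat{\mathbf x}(\cdot)$ has *mean* $\boldsymbol\gamma(\cdot)$ if, for every $\mathbf x\in\mathcal X_S$, each component $\hat x_k(\mathbf y)$ is integrable and $\mathsf E_{\mathbf x}\{\hat x_k(\mathbf y)\}=\gamma_k(\mathbf x)$. Its variance at $\mathbf x_0\in\mathcal X_S$ is $v(\hat{\mathbf x}(\cdot);\mathbf x_0)=\sum_{k=1}^N v(\hat x_k(\cdot);\mathbf x_0)$, where

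$$v(\hat x_k(\cdot);\mathbf x_0)=\mathsf E_{\mathbf x_0}\{\hat x_k^2(\mathbf y)\}-\gamma_k^2(\mathbf x_0). \tag{4}$$

### B. Two Properties of the Gaussian Density

Let $\varphi(\mathbf z)\triangleq(2\pi\sigma^2)^{-M/2}e^{-\|\mathbf z\|^2/(2\sigma^2)}$ be the noise density. All integrals below are over $\mathbb R^M$. The parallelogram law $\|\mathbf z-\mathbf d\|^2+\|\mathbf z+\mathbf d\|^2=2\|\mathbf z\|^2+2\|\mathbf d\|^2$ gives the familiar identity

$$\sqrt{\varphi(\mathbf z-\mathbf d)\,\varphi(\mathbf z+\mathbf d)}=e^{-\|\mathbf d\|^2/(2\sigma^2)}\,\varphi(\mathbf z). \tag{5}$$

The second property is the usual differentiation under the integral sign. If $\mathbf a\in\mathbb R^M$ and $g(\mathbf z)\varphi(\mathbf z-\tau\mathbf a)$ is integrable for all $\tau\in\mathbb R$, then

$$\frac{d}{d\tau}\int g(\mathbf z)\,\varphi(\mathbf z-\tau\mathbf a)\,d\mathbf z\,\bigg|_{\tau=0}=\frac1{\sigma^2}\int \mathbf a^T\mathbf z\;g(\mathbf z)\,\varphi(\mathbf z)\,d\mathbf z. \tag{6}$$

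Indeed, with $w\triangleq\mathbf a^T\mathbf z/\sigma^2$ we have $\varphi(\mathbf z-\tau\mathbf a)=e^{-\tau^2\|\mathbf a\|^2/(2\sigma^2)}e^{\tau w}\varphi(\mathbf z)$, and the first factor has value $1$ and derivative $0$ at $\tau=0$. For $0<|\tau|\le1$, we have $|(e^{\tau w}-1)/\tau|\le e^w+e^{-w}$. The functions $|g|e^{\pm w}\varphi$ are integrable by the hypothesis at $\tau=\pm1$, so dominated convergence yields (6).

## III. A Lower Bound on the Estimator Variance

Throughout this section, we fix $\mathbf x_0\in\mathcal X_S$, an estimator with mean $\boldsymbol\gamma(\cdot)$, a component index $k$, and a set $\mathcal K\subseteq\{1,\dots,N\}$ of size $S$. The set $\mathcal K$ need not contain the support of $\mathbf x_0$.

### A. The Form of the Bound

Let $\mathbf A\in\mathbb R^{M\times S}$ consist of the columns of $\mathbf H$ indexed by $\mathcal K$. By (3), $\mathbf A^T\mathbf A$ is invertible. For $\mathbf s\in\mathbb R^S$, let $\mathbf x(\mathbf s)\in\mathcal X_S$ carry the entries of $\mathbf s$ on $\mathcal K$ and zeros elsewhere, so that $\mathbf H\mathbf x(\mathbf s)=\mathbf A\mathbf s$. We split the noiseless observation into its least-squares fit and a residual:

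$$\mathbf H\mathbf x_0=\mathbf A\mathbf s_0+\mathbf d,\qquad \mathbf s_0\triangleq(\mathbf A^T\mathbf A)^{-1}\mathbf A^T\mathbf H\mathbf x_0,\qquad \mathbf A^T\mathbf d=\mathbf 0. \tag{7}$$

Furthermore, we set

$$\beta\triangleq e^{-\|\mathbf d\|^2/(2\sigma^2)},\qquad m\triangleq\gamma_k(\mathbf x(\mathbf s_0)),\qquad \mathbf r\triangleq\frac{\partial\gamma_k(\mathbf x(\mathbf s))}{\partial\mathbf s}\bigg|_{\mathbf s=\mathbf s_0}.$$

The existence of $\mathbf r$ will follow from (6). The componentwise bound of [1] is

$$L^{\mathcal K}_{\gamma_k}(\mathbf x_0)\triangleq\beta^2Q-\gamma_k^2(\mathbf x_0),\qquad\text{with}\quad Q\triangleq m^2+\sigma^2\,\mathbf r^T(\mathbf A^T\mathbf A)^{-1}\mathbf r. \tag{8}$$

In view of (4), we have to show that $\mathsf E_{\mathbf x_0}\{\hat x_k^2(\mathbf y)\}\ge\beta^2Q$. We may assume that this second moment is finite.

### B. Completing the Square

Put $\mathbf z\triangleq\mathbf y-\mathbf A\mathbf s_0$ and $g(\mathbf z)\triangleq\hat x_k(\mathbf A\mathbf s_0+\mathbf z)$. The density of $\mathbf z$ is $\varphi(\mathbf z-\mathbf d)$ under $\mathbf x_0$, and $\varphi(\mathbf z-\mathbf A\mathbf t)$ under $\mathbf x(\mathbf s_0+\mathbf t)$. Hence $\gamma_k(\mathbf x(\mathbf s_0+\mathbf t))=\int g(\mathbf z)\varphi(\mathbf z-\mathbf A\mathbf t)\,d\mathbf z$ for all $\mathbf t\in\mathbb R^S$. Taking the value and the gradient at $\mathbf t=\mathbf 0$, with (6) applied to each column of $\mathbf A$, we get

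$$m=\int g(\mathbf z)\varphi(\mathbf z)\,d\mathbf z,\qquad \sigma^2\mathbf r=\int\mathbf A^T\mathbf z\;g(\mathbf z)\varphi(\mathbf z)\,d\mathbf z. \tag{9}$$

Consider the affine function $h(\mathbf z)\triangleq m+\mathbf r^T(\mathbf A^T\mathbf A)^{-1}\mathbf A^T\mathbf z$. It satisfies

$$\int g(\mathbf z)h(\mathbf z)\,\varphi(\mathbf z)\,d\mathbf z=Q,\qquad \int h^2(\mathbf z)\,\varphi(\mathbf z+\mathbf d)\,d\mathbf z=Q. \tag{10}$$

The first equality is immediate from (9). For the second, note that under the *reflected* density $\varphi(\mathbf z+\mathbf d)$, the variable $h(\mathbf z)$ has mean $m$ (because $\mathbf A^T\mathbf d=\mathbf 0$) and variance $\sigma^2\mathbf r^T(\mathbf A^T\mathbf A)^{-1}\mathbf r$.

We now expand one square, using (5) for the cross term and then (10):

$$\begin{aligned}
0&\le\int\Big[g(\mathbf z)\sqrt{\varphi(\mathbf z-\mathbf d)}-\beta\,h(\mathbf z)\sqrt{\varphi(\mathbf z+\mathbf d)}\Big]^2d\mathbf z\\
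&=\mathsf E_{\mathbf x_0}\{\hat x_k^2(\mathbf y)\}-2\beta^2Q+\beta^2Q\\
&=v(\hat x_k(\cdot);\mathbf x_0)-L^{\mathcal K}_{\gamma_k}(\mathbf x_0).
\end{aligned} \tag{11}$$

Since $\mathcal K$ was arbitrary, we may choose the best $\mathcal K$ separately for each $k$ and sum over $k$. This completes the proof of the following statement, which is the main result of [1].

**Theorem.** *Assume the SLM (1)–(3). For every estimator $\hat{\mathbf x}(\cdot)$ with mean $\boldsymbol\gamma(\cdot)$ on $\mathcal X_S$ and every $\mathbf x_0\in\mathcal X_S$,*

$$v(\hat{\mathbf x}(\cdot);\mathbf x_0)\ \ge\ \sum_{k=1}^N\ \max_{\mathcal K:\,|\mathcal K|=S}L^{\mathcal K}_{\gamma_k}(\mathbf x_0), \tag{12}$$

*where $L^{\mathcal K}_{\gamma_k}(\mathbf x_0)$ is defined in (8).*

### C. The Gap to the Bound

Relation (11) also shows how much the bound loses. Because $\sqrt{\varphi(\mathbf z+\mathbf d)/\varphi(\mathbf z-\mathbf d)}=e^{-\mathbf d^T\mathbf z/\sigma^2}$ and $\mathbf d^T\mathbf z=\mathbf d^T\mathbf y$, it can be written as

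$$v(\hat x_k(\cdot);\mathbf x_0)-L^{\mathcal K}_{\gamma_k}(\mathbf x_0)=\mathsf E_{\mathbf x_0}\big\{[\hat x_k(\mathbf y)-\hat x_k^{\mathcal K}(\mathbf y)]^2\big\}, \tag{13}$$

with

$$\hat x_k^{\mathcal K}(\mathbf y)\triangleq\beta\,e^{-\mathbf d^T\mathbf y/\sigma^2}\,h(\mathbf y-\mathbf A\mathbf s_0). \tag{14}$$

Thus, the componentwise bound is attained exactly when $\hat x_k=\hat x_k^{\mathcal K}$ almost everywhere. The function (14) is a linear combination of the likelihood ratio of $\mathbf x(\mathbf s)$ to $\mathbf x_0$ and its first derivatives at $\mathbf s=\mathbf s_0$. This connects (11) with the projection method; an analogous equality condition for a covariance model appears in [7, Thm. 3.1].

## IV. Special Case: Unbiased Estimation for the SSNM

We finally recover the consequences stated in [1] for $\mathbf H=\mathbf I$ and $\boldsymbol\gamma(\mathbf x)=\mathbf x$. Whenever $k\in\mathcal K$, we have $m=x_{0,k}$, the vector $\mathbf r$ is a unit vector, and $\mathbf d$ is obtained from $\mathbf x_0$ by zeroing the entries in $\mathcal K$. Therefore,

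$$L^{\mathcal K}_{\gamma_k}(\mathbf x_0)=\beta^2(x_{0,k}^2+\sigma^2)-x_{0,k}^2.$$

Let $\mathcal T$ index the $S$ entries of $\mathbf x_0$ of largest magnitude, with ties broken arbitrarily. Let $\xi=x_{0,j}$, $j\in\mathcal T$, be one of smallest magnitude among them. For $k\in\mathcal T$, the choice $\mathcal K=\mathcal T$ gives $\mathbf d=\mathbf 0$ and the bound $\sigma^2$. For $k\notin\mathcal T$, we have $x_{0,k}=0$, and the choice $\mathcal K=(\mathcal T\setminus\{j\})\cup\{k\}$ gives $\|\mathbf d\|^2=\xi^2$ and the bound $\sigma^2e^{-\xi^2/\sigma^2}$. Adding these bounds yields the corollary of [1].

**Corollary.** *In the SSNM, every unbiased estimator satisfies, at every $\mathbf x_0\in\mathcal X_S$,*

$$\mathsf E_{\mathbf x_0}\big\{\|\hat{\mathbf x}(\mathbf y)-\mathbf x_0\|^2\big\}\ \ge\ \big[S+(N-S)\,e^{-\xi^2/\sigma^2}\big]\sigma^2. \tag{15}$$

For $S=1$ and the above choices of $\mathcal K$, formula (14) becomes

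$$\hat x_j(\mathbf y)=y_j,\qquad \hat x_k(\mathbf y)=e^{-(\xi^2+2\xi y_j)/(2\sigma^2)}\,y_k\quad(k\ne j),$$

which is the estimator given in [1]. For $k\neq j$, independence of $y_j$ and $y_k$ gives $\mathsf E_{\mathbf x}\{\hat x_k(\mathbf y)\}=x_ke^{-\xi x_j/\sigma^2}$. This equals $x_k$ on $\mathcal X_1$, where $x_jx_k=0$. The estimator is thus unbiased, and by (13) it attains (15) at $\mathbf x_0$.

## V. Conclusion

We proved the variance bound of [1] for every system matrix with $\operatorname{spark}(\mathbf H)>S$ and every mean function, using one differentiation under the integral sign and one completed square. The exponential factor in the bound comes from the parallelogram law, applied to the noiseless observation and its mirror image. The square measures the gap to the bound, and for unbiased estimation in the SSNM with $S=1$ it directly produces the locally optimum estimator.

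## References

[1] S. Schmutzhard, A. Jung, F. Hlawatsch, Z. Ben-Haim, and Y. C. Eldar, "A lower bound on the estimator variance for the sparse linear model," in *Proc. 44th Asilomar Conf. Signals, Systems, Computers*, Nov. 2010; arXiv:1009.3353.

[2] Z. Ben-Haim and Y. C. Eldar, "The Cramér–Rao bound for sparse estimation," arXiv:0905.4378, 2009.

[3] A. Jung, Z. Ben-Haim, F. Hlawatsch, and Y. C. Eldar, "On unbiased estimation of sparse vectors corrupted by Gaussian noise," in *Proc. IEEE ICASSP*, 2010; arXiv:1002.0110.

[4] E. Parzen, "Statistical inference on time series by Hilbert space methods, I," Tech. Rep. 23, Appl. Math. Stat. Lab., Stanford University, 1959.

[5] A. Jung, *An RKHS Approach to Estimation with Sparsity Constraints*, Ph.D. dissertation, Vienna University of Technology, 2011; arXiv:1311.5768.

[6] A. Jung, S. Schmutzhard, F. Hlawatsch, Z. Ben-Haim, and Y. C. Eldar, "Minimum variance estimation of a sparse vector within the linear Gaussian model: An RKHS approach," *IEEE Trans. Inf. Theory*, vol. 60, no. 10, 2014; arXiv:1304.3886.

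[7] A. Jung, S. Schmutzhard, F. Hlawatsch, and A. O. Hero III, "Performance bounds for sparse parametric covariance estimation in Gaussian models," in *Proc. IEEE ICASSP*, 2011; arXiv:1101.3838.

[8] E. W. Barankin, "Locally best unbiased estimates," *Ann. Math. Statist.*, vol. 20, no. 4, pp. 477–501, 1949.

[9] J. S. Abel, "A bound on mean-square-estimate error," *IEEE Trans. Inf. Theory*, vol. 39, no. 5, pp. 1675–1680, 1993.

[10] E. Chaumette, J. Galy, A. Quinlan, and P. Larzabal, "A new Barankin bound approximation for the prediction of the threshold region performance of maximum likelihood estimators," *IEEE Trans. Signal Process.*, vol. 56, no. 11, 2008.
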